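\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IB}{\mathbb{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\grad}{\operatorname{grad}}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{\textbf{On Convex Sub-level Sets of Normal Coordinates and Anosov Geodesic Flows}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} \textit{Let $M$ be a non-flat, complete, simply connected Riemannian $n$-manifold without conjugate points. Call $c$ a convex level if the set
$$\{x\in M:\langle u_0,\exp_{x_0}^{-1}x\rangle\le c\}$$
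is convex for every point $x_0$ and every unit vector $u_0$ at $x_0$. We prove that a nonzero convex level is positive, and is at least a dimensional constant times the length of any geodesic segment carrying a nonzero perpendicular parallel Jacobi field. When the isometry group is cocompact, we show that a nonzero convex level exists if and only if the horospheres are uniformly convex, and that all large levels are then convex. In particular, a closed non-flat manifold of nonpositive curvature has Anosov geodesic flow if and only if its universal cover has a nonzero convex level.}

\bigskip
\noindent\textbf{Keywords.} \textit{Hadamard manifold; manifold without conjugate points; sub-level set; convex set; horosphere; Anosov flow}

\section{Introduction}

Let $M$ be a smooth, complete, simply connected Riemannian manifold of dimension $n\ge2$ without conjugate points, for instance a Hadamard manifold. These are exactly the manifolds all of whose exponential maps are diffeomorphisms. Given $x_0\in M$ and a unit vector $u_0\in T_{x_0}M$, put
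\begin{equation}\label{form}
f_0(x):=\langle u_0,\exp_{x_0}^{-1}x\rangle\quad\mbox{and}\quad L_{c,f_0}:=\{x\in M:f_0(x)\le c\}.
\end{equation}
Our subject is the set of \emph{convex levels}
$$\CC(M):=\{c\in\IR:\ L_{c,f_0}\mbox{ is convex for all }x_0\in M\mbox{ and all unit }u_0\in T_{x_0}M\}.$$
The function $f_0$ has served in optimization as a substitute for a linear functional; see, e.g., \cite{PO}. However, Krist\'aly, Li, L\'opez and Nicolae \cite[Theorem 2.1]{KLLN} showed that a Hadamard manifold is Euclidean if all the functions $f_0$ based at one point are affine. For the sub-level sets, the following is known on Hadamard manifolds.

{\bf(a)} If $M$ has constant negative curvature, then $\CC(M)=[0,\infty)$.

{\bf(b)} $0\in\CC(M)$ if and only if $n=2$ or $M$ has constant curvature.

\noindent Assertion {\bf(a)} is due to Wang, Li and Yao \cite[Theorem 4.2]{WLY}; the level $0$ had been treated in \cite[Corollary 3.1]{FLN}. Assertion {\bf(b)} is a form of Cartan's axiom of planes, because $0\in\CC(M)$ means that the hypersurfaces $\{f_0=0\}$ are totally geodesic. Recent treatments are \cite[Theorem 1.1]{Zou} and \cite[Appendix B]{LSV}, and an explicit non-convex half-space in $\mathbb{H}^2\times\IR$ is given in \cite{Cha}. These works concern the level $0$. At the other levels, one may ask how far {\bf(a)} extends beyond constant curvature:

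{\bf Problem 1} What prevents a given $c\neq0$ from being a convex level?

{\bf Problem 2} For which closed manifolds without conjugate points does the universal cover have a nonzero convex level?

Our first aim is a lower bound addressing Problem 1. Let $\ell(M)\in[0,\infty]$ be the supremum of the lengths of the geodesic segments that carry a nonzero perpendicular parallel Jacobi field (zero if there are none). Theorem \ref{lower} states that, if $M$ is not flat, every nonzero $c\in\CC(M)$ is positive and satisfies
\begin{equation}\label{bound}
c\ \ge\ \frac{\ell(M)}{10^4(n+30)^2}.
\end{equation}
No sign condition or bound on the curvature is needed, nor any group action. Thus one nonzero convex level, together with one such Jacobi field along one sufficiently long segment, forces the whole manifold to be Euclidean. The bound is sharp up to a factor depending on $n$ (Example \ref{ex1}); we have not optimized that factor.

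Our second aim is to solve Problem 2. For non-flat $M$ with cocompact isometry group, Theorem \ref{char} shows that a nonzero convex level exists if and only if the principal curvatures of the horospheres have a positive lower bound, and that $\CC(M)$ then contains a half-line. If in addition the curvature is nonpositive, this happens exactly when the geodesic flow is Anosov (Corollary \ref{anosov}). This adds a criterion in terms of convex sets to Eberlein's criteria in terms of Jacobi fields \cite{Eb}. The dividing line is not the sign of the curvature: a closed manifold that is negatively curved off one closed geodesic may have no nonzero convex level in its cover, while one with some positive curvature may have all large levels convex (Examples \ref{ex2} and \ref{ex3}). All these results concern convexity for every pair $(x_0,u_0)$ at once.

Section 2 collects the background. The lower bound is proved in Section 3. Section 4 contains the characterization and the examples.

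\section{Notation and preliminary results}

The assumptions on $M$ made in the first sentence of the introduction hold throughout; \cite{dC} is a general reference. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the metric and its norm, and $\IB(x,s)$ for open metric balls. Geodesics have unit speed, and $\gamma_v$ is the one with initial velocity $v$. Two points are joined by exactly one geodesic segment, and a set is \emph{convex} if it contains the segment between any two of its points. The sign of the curvature tensor $R$ is such that the Jacobi equation reads $J''+R(J,\dot\gamma)\dot\gamma=0$. A geodesic segment $\gamma$ is \emph{flat} if $R(\cdot,\dot\gamma)\dot\gamma=0$ along it. Under a constant rescaling of the metric, $\CC(M)$ and $\ell(M)$ scale like lengths.

Let $v$ be a unit vector, $r>0$ and $\xi\in v^\perp$. Let $J_r$ be the Jacobi field along $\gamma_v$ with $J_r(-r)=0$ and $J_r(0)=\xi$, and set $S_r(v)\xi:=J_r'(0)$. The symmetric operator $S_r(v)$ on $v^\perp$ is the shape operator of the sphere of radius $r$ about $\gamma_v(-r)$. We have
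\begin{equation}\label{dS}
\frac{\rm d}{{\rm d}r}\langle S_r(v)\xi,\xi\rangle=-\|J_r'(-r)\|^2.
\end{equation}
Indeed, $Y:=\partial J_r/\partial r$ is a Jacobi field with $Y(0)=0$ and $Y(-r)=J_r'(-r)$, and the two sides of \eqref{dS} are the values at $0$ and $-r$ of the constant $\langle Y',J_r\rangle-\langle Y,J_r'\rangle$. The next proposition is classical; see \cite{Gr}, \cite[Section 2]{Eb} and \cite{Es}.

\begin{proposition}\label{green}
As $r\to\infty$, $S_r(v)$ decreases to a symmetric operator $U(v)$, and $U(v)+U(-v)\ge0$. Along each geodesic $\gamma$, the field $V(t):=U(\dot\gamma(t))$ solves
\begin{equation}\label{riccati}
V'+V^2+R(\cdot,\dot\gamma)\dot\gamma=0.
\end{equation}
\end{proposition}

The operator $U(v)$ is the shape operator of the horosphere with outer normal $v$, understood in this limiting sense.

\begin{definition}
We say that

{\rm(a)} $M$ is cocompact if the images of some compact set under the isometries of $M$ cover $M$;

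{\rm(b)} $M$ has uniformly convex horospheres if there is $\lambda>0$ with $U(v)\ge\lambda I$ for all unit vectors $v$.
\end{definition}

Homogeneous manifolds and universal covers of closed manifolds are cocompact. The Anosov property, taken with respect to the Sasaki metric, enters only through the following special case of \cite[Theorem 3.2 and Corollary 3.3]{Eb}.

\begin{proposition}\label{eberlein}
The geodesic flow of a cocompact Hadamard manifold is Anosov if and only if no complete geodesic carries a nonzero perpendicular parallel Jacobi field.
\end{proposition}

We also need the usual second order tests for convexity. Note that $f_0$ is smooth and has no critical points.

\begin{proposition}\label{test}
{\rm(i)} If $L_{c,f_0}$ is convex, then $\Hess f_0$ is positive semidefinite on $\ker{\rm d}f_0$ wherever $f_0=c$.

{\rm(ii)} If $\Hess f_0$ is positive definite on $\ker{\rm d}f_0$ wherever $f_0>c$, then $L_{c,f_0}$ is convex.
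\end{proposition}

\begin{proof}
(i) Suppose that $f_0(y)=c$ and that $v\in T_yM$ satisfies ${\rm d}f_0(v)=0$ and $\Hess f_0(v,v)<0$. Then $f_0(\exp_y(\pm tv))<c$ for some small $t>0$. These inequalities persist when $(y,v)$ is moved slightly so that $f_0(y)>c$, contradicting convexity.

(ii) If a segment with ends in $L_{c,f_0}$ left this set, the restriction of $f_0$ to it would have an interior maximum greater than $c$. The second derivative there would be positive, which is impossible.
\end{proof}

\section{A lower bound for convex levels on manifolds without conjugate points}

We work in normal coordinates at a point $x_0$, identifying $M$ with $T_{x_0}M=\IR^n$. The Euclidean product and norm are written $v\cdot w$ and $|v|$. The metric is $\langle v,w\rangle=v\cdot Gw$, and $\Gamma(v,w):=\nabla_vw$ for constant vector fields $v,w$. Since $f_0(y)=u_0\cdot y$ is linear,
\begin{equation}\label{hess}
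\Hess f_0(v,v)=-u_0\cdot\Gamma(v,v).
\end{equation}
Consider a point $y=re$ with $r>0$ and $|e|=1$. Then $\Gamma(e,e)=0$, and $Ge=e$ by the Gauss lemma, so $e^\perp$ has the same meaning for both products. For $z\in e^\perp$, the field $t\mapsto tz$ is the Jacobi field along $t\mapsto te$ with initial value $0$ and initial derivative $z$. Let $S$ be the shape operator at $y$ of the sphere about $x_0$. For $z,z'\in e^\perp$ define
$$Wz:=Sz-\frac zr\in e^\perp,\qquad B(z,z'):=\langle Sz,z'\rangle-\frac{z\cdot z'}r.$$
Writing $Sz=\nabla_z(y/|y|)$ and $\langle Sz,z\rangle=(\Hess|y|)(z,z)$ in coordinates gives
\begin{equation}\label{gamma}
\Gamma(e,z)=Wz\quad\mbox{and}\quad e\cdot\Gamma(z,z)=-B(z,z).
\end{equation}
The convexity assumption will be used only through the following inequality.

\begin{lemma}\label{key}
Let $0\ne c\in\CC(M)$, $r>|c|$ and $\tau:=\sqrt{r^2/c^2-1}$. For $a,z\in e^\perp$ with $|a|=1$, put
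$$Q_a(z):=B(z,z)+2\tau^2(a\cdot z)(a\cdot Wz).$$
Then
\begin{equation}\label{main}
\operatorname{sgn}(c)\,Q_a(z)\ \ge\ \tau\,|a\cdot\Gamma(z,z)|.
\end{equation}
\end{lemma}

\begin{proof}
Take $u_0:=\frac cr(e+\tau a)$ and $v:=z-\tau(a\cdot z)e$. Then $|u_0|=1$, $f_0(y)=c$ and $u_0\cdot v=0$. By \eqref{gamma}, $\Gamma(v,v)=\Gamma(z,z)-2\tau(a\cdot z)Wz$. So Proposition \ref{test}(i) and \eqref{hess} yield
$$0\le\Hess f_0(v,v)=\frac cr\bigl(Q_a(z)-\tau\,a\cdot\Gamma(z,z)\bigr).$$
Apply this to $a$ and to $-a$, noting that $Q_{-a}=Q_a$.
\end{proof}

We first deduce a restriction on the principal curvatures of spheres.

\begin{lemma}\label{eigen}
Let $c,r,\tau$ be as in Lemma \ref{key}. Suppose that $S_r(v)\xi=\sigma\xi$ with $\|\xi\|=1$, and put $\rho:=\|J_r'(-r)\|^2>0$.

{\rm(i)} If $c>0$, then $\sigma>0$; if moreover $r\sigma\le1$, then $\sigma\ge r\rho$.

{\rm(ii)} If $c<0$, then $r\sigma\le1+1/(2\tau^2)$.
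\end{lemma}

\begin{proof}
In normal coordinates at $\gamma_v(-r)$ we have $J_r(t-r)=t\xi/r$, so $|\xi|^2=r^2\rho$. With $a:=\xi/|\xi|$ we obtain
$$Q_a(\xi)=\sigma-r\rho+2\tau^2r\rho\,(r\sigma-1).$$
If $c>0$, this is nonnegative, which gives (i). If $c<0$, it is nonpositive, whereas $r\sigma>1+1/(2\tau^2)$ would give $Q_a(\xi)>\sigma>0$.
\end{proof}

For a positive level, flatness spreads in three steps: from one Jacobi field to a segment, from the segment to a ball of definite size, and from there to all of $M$.

\begin{lemma}\label{segment}
Suppose that $1\in\CC(M)$. If a geodesic segment $\gamma:[0,l]\to M$ with $l>2$ carries a nonzero perpendicular parallel Jacobi field $E$, then $\gamma$ is flat.
\end{lemma}

\begin{proof}
Use normal coordinates at $\gamma(0)$, with $e:=\dot\gamma(0)$ and $z_0:=E(0)$. Since $R(E,\dot\gamma)\dot\gamma=0$, the field $rE(r)$ is Jacobi and therefore equals $rz_0$. Thus $E$ is the constant field $z_0$, and $Wz_0=E'=0$.

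For $z\in e^\perp$, the Jacobi equation and the symmetry of $R(\cdot,\dot\gamma)\dot\gamma$ give $\langle rz,E\rangle''=0$. Hence $\langle z,z_0\rangle=z\cdot z_0$ along $\gamma$, and so $B(z_0,z)=0$. For $1<r\le l$, \eqref{main} now gives
$$0\le Q_a(z_0+sz)=2\tau^2s\,(a\cdot z_0)(a\cdot Wz)+s^2Q_a(z)\quad\mbox{for all }s\in\IR.$$
Therefore $(a\cdot z_0)(a\cdot Wz)=0$ for all $a\in e^\perp$. As $z_0\ne0$, it follows that $Wz=0$.

So on $(1,l]$ every constant field $z\in e^\perp$ is parallel, while $rz$ is Jacobi. This shows that $\gamma$ is flat on $[1,l]$. Reversing $\gamma$ shows that it is flat on $[0,l-1]$.
\end{proof}

The second step is the main one. We show that the trace of $G$ satisfies a differential inequality along all curves that are nearly radial, and then argue as in a domain of dependence theorem. Set
$$\nu:=\frac1{n+29}\quad\mbox{and}\quad\delta:=\frac\nu{10}.$$

\begin{lemma}\label{ball}
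Suppose that $1\in\CC(M)$. If $\gamma:[0,4]\to M$ is a flat geodesic segment, then $R=0$ on $\IB(\gamma(3),\delta)$.
\end{lemma}

\begin{proof}
Use normal coordinates at $\gamma(0)$, and put $e_0:=\dot\gamma(0)$, $m:=n-1$, $\varepsilon:=\nu/(6n)$ and $p:=\operatorname{tr}G-n$. By the Jacobi equation, $G=I$ along $\gamma$.

Consider a point $y=re$ with $2\le r\le4$ at which the eigenvalues of $G$ lie in $[1-\varepsilon,1+\varepsilon]$. Here $3\le\tau^2\le15$. Choose a Euclidean orthonormal basis $z_1,\dots,z_m$ of $e^\perp$ with $Gz_j=\mu_jz_j$, so that $p(y)=\sum_j(\mu_j-1)$. Put
$$w_j:=z_j\cdot Wz_j,\qquad b_j:=B(z_j,z_j)=\mu_jw_j+\frac{\mu_j-1}r.$$
The number $Q_{z_i}(z_j)$ equals $b_j$ if $i\ne j$ and $b_j+2\tau^2w_j$ if $i=j$, and it is nonnegative by \eqref{main}. Set
\begin{equation}\label{qj}
q_j:=\sum_iQ_{z_i}(z_j)=(m\mu_j+2\tau^2)w_j+\frac mr(\mu_j-1),\qquad q:=\sum_jq_j.
\end{equation}
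We claim that, at $y$,
\begin{align}
\textstyle\sum_j|\mu_j-1|&\le6q+|p|,\label{e1}\\
|\partial_vp|&\le2q|v|\quad\mbox{for all }v\in e^\perp,\label{e2}\\
\partial_ep&\ge\tfrac32\nu q-2|p|.\label{e3}
\end{align}

For $m=1$, \eqref{e1} is trivial. For $m\ge2$, both $b_j$ and $b_j+2\tau^2w_j$ lie in $[0,q_j]$. Hence $|w_j|\le q_j/6$ and $|\mu_j-1|=r|b_j-\mu_jw_j|\le6q_j$. This proves \eqref{e1}.

Next, regard $e,z_1,\dots,z_m$ as constant fields. Since $\nabla$ is a metric connection and $\Gamma(v,e)\in e^\perp$ at $y$ for all $v\in\IR^n$,
\begin{equation}\label{dp}
\partial_vp=2\sum_i\mu_i\,z_i\cdot\Gamma(v,z_i).
\end{equation}
If $v\in e^\perp$ and $|v|=1$, then polarization and \eqref{main} give
$$\tau|z_i\cdot\Gamma(v,z_i)|\le\frac{Q_{z_i}(v+z_i)+Q_{z_i}(v-z_i)}4=\frac{Q_{z_i}(v)+Q_{z_i}(z_i)}2\le\sum_jQ_{z_i}(z_j).$$
The last step holds because a nonnegative quadratic form is bounded on unit vectors by its trace. Thus $|\partial_vp|\le2(1+\varepsilon)q/\sqrt3\le2q$, which is \eqref{e2}.

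Finally, \eqref{dp} and \eqref{qj} give
$$\partial_ep=2\sum_j\mu_jw_j=\sum_jk(\mu_j)\Bigl(q_j-\frac mr(\mu_j-1)\Bigr),\quad\mbox{where }k(\mu):=\frac{2\mu}{m\mu+2\tau^2}.$$
We have $k(1)\ge2\nu$ and $k(1)m/r\le1$. Also $0<k'\le1$ on $(0,\infty)$, so $|k(\mu_j)-k(1)|\le\varepsilon$. Using \eqref{e1}, we obtain
$$\partial_ep\ge(2\nu-\varepsilon)q-|p|-\frac{m\varepsilon}2(6q+|p|),$$
and \eqref{e3} follows from the choice of $\varepsilon$.

Now fix $\omega\in e_0^\perp$ with $|\omega|=1$. Put $\vartheta(r):=\frac\nu{16}(1-(r-3)^2)$ and, for $s\in[0,1]$, consider the curve
$$\eta_s(r):=r\bigl(\cos(s\vartheta(r))\,e_0+\sin(s\vartheta(r))\,\omega\bigr),\qquad2\le r\le4.$$
It joins $\gamma(2)$ to $\gamma(4)$. Its velocity at $\eta_s(r)=re$ is $e+v$, where $v\in e^\perp$ and $|v|=rs|\vartheta'(r)|\le\nu/2$.

Let $\Sigma$ be the set of $s\in[0,1]$ such that $G=I$ along $\eta_s$. It is closed and contains $0$. If $s$ is close enough to a point of $\Sigma$, the eigenvalues of $G$ along $\eta_s$ lie in $[1-\varepsilon,1+\varepsilon]$. By \eqref{e2} and \eqref{e3}, $\psi:=p\circ\eta_s$ then satisfies
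\begin{equation}\label{ode}
\psi'\ge\tfrac12\nu q-2|\psi|\ge-2|\psi|,\qquad\psi(2)=\psi(4)=0.
\end{equation}
On an interval where $\psi>0$, the function $\exp(2r)\psi$ is nondecreasing, so $\psi$ cannot return to $0$. On an interval where $\psi<0$, the function $\exp(-2r)\psi$ is nondecreasing, so $\psi$ cannot have started from $0$. Hence $\psi\equiv0$. Then $q=0$ along $\eta_s$ by \eqref{ode}, and $G=I$ along $\eta_s$ by \eqref{e1}. So $\Sigma$ is also open, and $\Sigma=[0,1]$.

As $\omega$ was arbitrary, $G=I$ at all points $re$ with $2\le r\le4$ and $\angle(e,e_0)\le\vartheta(r)$. If $|re-3e_0|<\delta$, then $|r-3|<\delta$ and $\angle(e,e_0)\le\arcsin(\delta/3)\le\nu/20\le\vartheta(r)$. The metric is therefore Euclidean on the coordinate ball of radius $\delta$ about $3e_0$, which consequently equals $\IB(\gamma(3),\delta)$.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{lower}
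Let $M$ be a non-flat, complete, simply connected $n$-manifold without conjugate points. Then every nonzero $c\in\CC(M)$ is positive and satisfies \eqref{bound}. In particular, $\CC(M)\subseteq\{0\}$ if $\ell(M)=\infty$.
\end{theorem}

\begin{proof}
Suppose that $c<0$. Letting $r\to\infty$ in Lemma \ref{eigen}(ii) gives $U(v)\le0$ for all $v$. By Proposition \ref{green}, $U\equiv0$, and then $M$ is flat by \eqref{riccati}. So $c>0$, and we rescale to have $c=1$.

Suppose that \eqref{bound} fails. Put $A:=50/\delta^2$, so that $2A+6<10^4(n+30)^2<\ell(M)$. By Lemma \ref{segment} there is a flat segment $\gamma:[-A-3,A+3]\to M$. Let $Z$ be the closed set of points where $R=0$; we shall show that $Z=M$. By Lemma \ref{ball},
\begin{equation}\label{tube}
\IB(\gamma(s),\delta)\subseteq Z\quad\mbox{for }|s|\le A.
\end{equation}
Use normal coordinates $y=(y_1,y')\in\IR\times\IR^{n-1}$ at $\gamma(0)$ in which $\gamma(s)=(s,0)$.

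Let $D\subseteq Z$ be compact and convex in the Euclidean sense, with $0$ in its interior. The Jacobi equation along rays from $0$ gives $G=I$ on $D$, and hence $\Gamma=0$ on $D$. Straight segments in $D$ are thus flat geodesic segments, with their Euclidean lengths. So Lemma \ref{ball} implies:
\begin{quote}
$(*)$ If $y\in D$ is at Euclidean distance less than $\delta$ from the midpoint of a straight segment of length $6$ in $D$, then $y\in\operatorname{int}Z$.
\end{quote}

We apply this first to the double cones
$$D_t:=\{y:|y_1|\le A,\ |y'|\le t(A-|y_1|)\},\qquad0\le t\le\delta/4.$$
By \eqref{tube}, $D_0\subseteq\operatorname{int}Z$. Suppose that $t>0$ and $D_t\subseteq Z$, and let $y\in D_t$. If $|y'|\le3t$, then $y\in\IB(\gamma(y_1),\delta)\subseteq\operatorname{int}Z$. If $|y'|>3t$, put $y'':=(1-3t/|y'|)y'$. The segment $\{(y_1+s,y''):|s|\le3\}$ lies in $D_t$, and its midpoint is at distance $3t<\delta$ from $y$, so $y\in\operatorname{int}Z$ by $(*)$. Thus $D_t\subseteq Z$ implies $D_t\subseteq\operatorname{int}Z$. The compact sets $D_t$ vary continuously, so the set of such $t$ is open and closed in $[0,\delta/4]$. Hence $D_{\delta/4}\subseteq Z$.

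The inradius of $D_t$ is $At/\sqrt{1+t^2}$, so $Z$ contains the ball $\{|y|\le s\}$ for $s=A\delta/5=10/\delta$. Suppose that it contains this ball for some $s\ge10/\delta$. Each boundary point is at distance $s-\sqrt{s^2-9}\le9/s<\delta$ from the midpoint of a chord of length $6$. By $(*)$ and compactness, $Z$ contains a strictly larger concentric ball. Since $Z$ is closed, the radii of these balls are unbounded. So $Z=M$, contrary to the assumption that $M$ is not flat.
\end{proof}

\section{Convex levels and horospheres on cocompact manifolds}

In this section $M$ is cocompact. The letter $C$ denotes positive constants depending only on $M$. Put $\beta:=\sup_v\|S_1(v)\|<\infty$; by \eqref{dS}, $S_r(v)\le\beta I$ for $r\ge1$. We need two lemmas.

\begin{lemma}\label{energy}
If $\ell(M)<l<\infty$, there is $\theta>0$ such that
$$\int_0^l\|J'\|^2\,{\rm d}t\ge\theta\|J(0)\|^2$$
for every perpendicular Jacobi field $J$ along every geodesic $\gamma$.
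\end{lemma}

\begin{proof}
Normalize so that $\|J(0)\|^2+\|J'(0)\|^2=1$. Up to isometries, the data $(\dot\gamma(0),J(0),J'(0))$ range over a compact set. The integral depends continuously on them, and it never vanishes because $l>\ell(M)$.
\end{proof}

The second lemma is proved by the standard device of differentiating the Riccati equation. It will let us treat a high level set of $f_0$, locally, as an exponentially small perturbation of a large sphere. The idea of obtaining convex sets from such perturbations goes back, in pinched negative curvature, to Anderson \cite{An}.

\begin{lemma}\label{decay}
Suppose that $U(v)\ge\lambda I$ for all $v$, where $\lambda>0$ is fixed. Let $r:={\rm d}(x_0,\cdot)$ and $h:=f_0/r$. Then, uniformly in $x_0$ and $u_0$,
$$\|\grad h\|+\|\Hess h\|\le Ce^{-\lambda r}\quad\mbox{on }\{r\ge1\}.$$
\end{lemma}

\begin{proof}
Put $N:=\grad r$, $S:=\nabla N$, $Y:=\grad h$ and $H:=\nabla Y$. The bundle $N^\perp$ is $S$-invariant and parallel along radial geodesics. We have $SN=0$, and $\lambda I\le S\le\beta I$ on $N^\perp$ for $r\ge1$. By cocompactness, $R$ and $\nabla R$ are bounded, and $\nabla S$, $Y$, $H$ are uniformly bounded on $\{r=1\}$. A superscript $\perp$ will denote the restriction of all arguments of a tensor to $N^\perp$, measured in the Hilbert--Schmidt norm.

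Let $T(X_1,X_2,X_3):=\langle(\nabla_{X_1}S)X_2,X_3\rangle$. Differentiate $\nabla_NS+S^2+R(\cdot,N)N=0$ and commute the covariant derivatives. This shows that the tensor
$$\nabla_NT+T(S\cdot,\cdot,\cdot)+T(\cdot,S\cdot,\cdot)+T(\cdot,\cdot,S\cdot)$$
has norm at most $C(\|\nabla R\|+\|R\|\|S\|)\le C$. Hence, along radial geodesics,
$$\tfrac12(\|T^\perp\|^2)'\le-3\lambda\|T^\perp\|^2+C\|T^\perp\|,$$
and so $\|T^\perp\|\le C$ for $r\ge1$.

Since $h$ is constant along radial geodesics, $\langle Y,N\rangle=0$. Differentiating gives
\begin{equation}\label{HN}
HN=\nabla_NY=-SY.
\end{equation}
Therefore $\|Y\|\le Ce^{-\lambda r}$ and $\|HN\|\le Ce^{-\lambda r}$. Differentiating \eqref{HN} in a direction $X$ and using $(\nabla_XH)N-(\nabla_NH)X=R(X,N)Y$, we get
$$(\nabla_NH+HS+SH)X=-(\nabla_XS)Y-R(X,N)Y.$$
Because $Y\in N^\perp$, the restriction of this identity to $N^\perp$ involves $\nabla S$ only through $T^\perp$. So
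$$\tfrac12(\|H^\perp\|^2)'\le-2\lambda\|H^\perp\|^2+Ce^{-\lambda r}\|H^\perp\|,$$
which gives $\|H^\perp\|\le Ce^{-\lambda r}$. As $H$ is symmetric, all its components have been estimated.
\end{proof}

The following theorem answers Problem 2.

\begin{theorem}\label{char}
Let $M$ be a non-flat, cocompact, complete, simply connected manifold without conjugate points. The following are equivalent:

{\rm(i)} $\CC(M)$ contains a nonzero number.

{\rm(ii)} $\CC(M)\supseteq[c_0,\infty)$ for some $c_0>0$.

{\rm(iii)} $M$ has uniformly convex horospheres.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i).

Assume (iii), and keep the notation of the proof of Lemma \ref{decay}. Consider a point where $f_0=rh>c_0\ge1$; there $r>c_0$ and $h>1/r$. Let $v=z+sN\in\ker{\rm d}f_0$ with $z\perp N$. Then $sh=-r\langle Y,z\rangle$, so $|s|\le Cr^2e^{-\lambda r}\|z\|\le C\|z\|$. In particular $z\ne0$ if $v\ne0$. Moreover,
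$$\Hess f_0(v,v)=h\langle Sz,z\rangle+2s\langle Y,z\rangle+r\langle Hv,v\rangle\ge\Bigl(\frac\lambda r-Cre^{-\lambda r}\Bigr)\|z\|^2.$$
If $c_0$ is large, the bracket is positive for all $r>c_0$. Now (ii) follows from Proposition \ref{test}(ii).

Assume (i). By Theorem \ref{lower}, $\ell(M)<\infty$ and, after rescaling, $1\in\CC(M)$. By Lemma \ref{eigen}(i) and \eqref{dS}, $S_r(v)>0$ for all $r$ and $v$. We shall show that $S_r(v)$ converges exponentially fast, while its least eigenvalue cannot decay faster than $1/r$.

Take $l$ and $\theta$ from Lemma \ref{energy}, and let $J$ be a perpendicular Jacobi field along a geodesic $\gamma$ with $J(0)=0$. Then $J'(t)=S_t(\dot\gamma(t))J(t)$. So $\|J\|$ is nondecreasing, and for $t\ge1$
$$\|J'\|^2\le\beta\langle J',J\rangle=\tfrac\beta2(\|J\|^2)'.$$
Integrating over $[t,t+l]$ gives $\|J(t+l)\|^2\ge(1+2\theta/\beta)\|J(t)\|^2$. Also $\|J'(0)\|\le C\|J(1)\|$, by cocompactness and the absence of conjugate points. Hence there is $\alpha>0$, depending only on $M$, such that $\|J'(0)\|^2\le Ce^{-\alpha t}\|J(t)\|^2$ for $t\ge1$. Inserting this in \eqref{dS} and integrating from $r$ to $\infty$ yields
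\begin{equation}\label{fast}
U(v)\ge S_r(v)-Ce^{-\alpha r}I\quad\mbox{for all }r\ge1\mbox{ and all }v.
\end{equation}

Next fix $v$ and let $\sigma(r)$ be the least eigenvalue of $S_r(v)$, a locally Lipschitz function of $r$. Let $r>1$ be a point where $\sigma$ is differentiable, and let $\xi$ be a unit eigenvector for $\sigma(r)$. The nonnegative function $t\mapsto\langle S_t(v)\xi,\xi\rangle-\sigma(t)$ vanishes at $r$, so $\sigma'(r)=-\rho$ by \eqref{dS}, with $\rho$ as in Lemma \ref{eigen}. By part (i) of that lemma,
$$(r\sigma)'=\sigma-r\rho\ge0\quad\mbox{almost everywhere on }\{r>1:r\sigma(r)\le1\}.$$
Consequently $r\sigma(r)\ge\min\{1,2\sigma(2)\}$ for $r\ge2$. By cocompactness, this minimum is at least some $\sigma_0>0$ independent of $v$. With \eqref{fast} we obtain
$$U(v)\ge\Bigl(\frac{\sigma_0}r-Ce^{-\alpha r}\Bigr)I\quad\mbox{for all }r\ge2\mbox{ and all }v.$$
Taking one sufficiently large $r$ proves (iii).
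\end{proof}

In nonpositive curvature, the theorem takes a dynamical form.

\begin{corollary}\label{anosov}
For a non-flat cocompact Hadamard manifold $M$, conditions {\rm(i)--(iii)} of Theorem \ref{char} are equivalent to each of the following:

{\rm(iv)} $\ell(M)<\infty$.

{\rm(v)} The geodesic flow of $M$ is Anosov.
\end{corollary}

\begin{proof}
Theorem \ref{lower} shows that (i) implies (iv). Assume (iv) and take $l,\theta$ from Lemma \ref{energy}. For $r\ge l$, nonpositive curvature and that lemma, applied to the reversed geodesic, give
$$\langle S_r(v)\xi,\xi\rangle=\int_{-r}^0\bigl(\|J_r'\|^2-\langle R(J_r,\dot\gamma_v)\dot\gamma_v,J_r\rangle\bigr){\rm d}t\ge\theta\|\xi\|^2.$$
So (iii) holds. If $\ell(M)=\infty$, take longer and longer segments with unit perpendicular parallel Jacobi fields, and move their midpoints into a compact set by isometries. A subsequence converges to a complete geodesic with such a field. Conversely, such a geodesic makes $\ell(M)$ infinite. Thus (iv) and (v) are equivalent by Proposition \ref{eberlein}.
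\end{proof}

We end with three examples, each available for every $n\ge2$. In each of them we change the metric of a closed hyperbolic $n$-manifold and let $M$ be the universal cover. Modifications of this kind are familiar; compare \cite{Gu}.

\begin{example}\label{ex1}
\emph{The bound \eqref{bound} is sharp up to a factor depending on $n$.} On an embedded ball of radius $t_0$, replace ${\rm d}t^2+\sinh^2t\,{\rm d}\omega^2$ by ${\rm d}t^2+\phi(t)^2{\rm d}\omega^2$, where $\phi(t)=t$ on $[0,t_1]$, $\phi''>0$ on $(t_1,t_0]$, and $\phi=\sinh$ near $t_0$. For small $t_1$ such a smooth $\phi$ exists: to define $\phi''$, cut off $\sinh$ near $0$ and restore its zeroth and first moments by a small correction supported in $(t_0/3,2t_0/3)$.

The sectional curvatures on the ball lie between $-\phi''/\phi$ and $(1-\phi'^2)/\phi^2$. They vanish for $t\le t_1$ and are negative elsewhere, so $\ell(M)=2t_1$. By Corollary \ref{anosov}, $\CC(M)\supseteq[K\ell(M),\infty)$ for some $K$. Rescaling makes $\ell(M)$ any positive number and leaves $K$ unchanged.
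\end{example}

\begin{example}\label{ex2}
\emph{One closed geodesic can destroy all nonzero convex levels.} In a tube about a simple closed geodesic, the hyperbolic metric is ${\rm d}t^2+\cosh^2t\,{\rm d}s^2+\sinh^2t\,{\rm d}\omega^2$, the last term being absent if $n=2$. Replace $\cosh$ by a smooth positive even function $\phi$ that agrees with it outside a small neighborhood of $0$, with $\phi''(0)=0$ and $\phi''>0$ elsewhere.

Off the core, the sectional curvatures are convex combinations of $-\phi''/\phi$, $-(\phi'/\phi)\coth t$ and $-1$, so they are negative. The core is a flat geodesic. Hence $\CC(M)\subseteq\{0\}$ by Theorem \ref{lower}, and $\CC(M)=\emptyset$ for $n\ge3$ by {\bf(b)}. Yet $M$ is a Hadamard manifold that contains no flat strip and is bi-Lipschitz to hyperbolic space.
\end{example}

\begin{example}\label{ex3}
\emph{Convex levels are compatible with some positive curvature.} Start from Example \ref{ex1} and take $l,\theta$ from Lemma \ref{energy}. Along any geodesic $\gamma$, let $V$ solve \eqref{riccati} with $V(0)=0$. In nonpositive curvature it exists for all $t\ge0$. The integral estimate in the proof of Corollary \ref{anosov}, applied to Jacobi fields with $J'(0)=0$, gives $V(t)\ge\theta I$ for $t\ge l$.

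Now multiply the metric of the closed manifold by $e^{2\epsilon\chi}$, where $\chi$ is supported in the flat ball and equals $-t^2$ near its center. For $\epsilon>0$, all sectional curvatures at the center are positive. For small $\epsilon$, compactness shows that along every geodesic $V$ still exists on $[0,2l]$ and satisfies $V\ge\frac\theta2I$ on $[l,2l]$. By Riccati comparison \cite{EH}, a symmetric solution with a larger initial value stays larger and exists at least as long. Comparing $V$ with the solutions restarted from $0$ at the times $l,2l,\dots$, we find that $V$ exists on $[0,\infty)$ and $V\ge\frac\theta2I$ on $[l,\infty)$.

For a nonzero perpendicular Jacobi field with $J(0)=0$, the identity $\langle J'-VJ,J\rangle'=\|J'-VJ\|^2$ gives $\langle J'-VJ,J\rangle>0$ for $t>0$. So there are no conjugate points, and $S_r(\dot\gamma(r))\ge V(r)$. Hence $U\ge\frac\theta2I$, and $\CC(M)$ contains a half-line by Theorem \ref{char}.
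\end{example}

\end{document}
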